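# A rigorous lower confidence bound for the expectation of a sum of dependent positive random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct finite sample lower confidence bounds for the expected sum of positive observations that may depend arbitrarily on their neighbors in a graph and negatively on all the others. No moment, degree or identical distribution condition is needed. The bounds are monotonic and have the normal-theory form of a total minus a multiple of an observed standard error. We find the exact worst-case value of the leading multiplier: at level 97.5% it is about 2.03, in place of 1.96. Under a dependency graph and a common expectation, we show that the usual dependence-robust bound becomes rigorous after a lower order correction. We apply the method to a stratified mortality survey.

## 1. Introduction

If nothing is known about the dependence within a sample, its size is of no help, since all the observations may be copies of one variable. Real samples usually lie between this extreme and independence. Units are drawn from strata and without replacement, nearby sites are affected by the same events, and pairs in a network share members.

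Such samples are commonly handled by a normal approximation, with a variance estimate that sums over all pairs of observations that might be dependent. The error of this approximation has been bounded [1, 2], but the bounds involve unknown moments, so they do not certify the level of a reported limit.

For independent positive observations, rigorous lower confidence bounds (LCBs) need no moment conditions. Gat [3] obtained them from confidence regions for the cdf, an approach that goes back to Anderson [4], and asked for extensions to other sampling schemes. Vlassis and Thomas [5] proved the validity of Gaffke's sharper bound, which is asymptotically efficient for bounded IID data [6]. Other methods allow dependence that does not raise the conditional expectation of an observation given the past [7] or given the rest of the sample [8]. That condition excludes positive correlation.

When the dependence is described by a graph, one can split the sample into independent color classes, as in [9], at the cost of a factor of the chromatic number in the variance. Alternatively, Warnke's refinement [10, Theorem 9] of the deletion method of Janson and Ruciński [11] controls subsamples whose neighborhood totals are below a cap fixed in advance. Neither approach uses the standard error seen in the data.

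We show that this standard error can be used directly. For positive variables with total $S$ and a dependency graph $\sim$, Theorem 1 gives

$$\mathbf P\Big(S-\mathbf ES>z\Big(\sum_{i\sim j}X_iX_j\Big)^{1/2}\Big)\le \frac{3}{2z}e^{-z^2/2},\qquad z\ge\sqrt2 .$$

This is an upper tail counterpart of Janson's inequality [12]. Janson's inequality bounds the lower tail of subgraph counts and similar sums using the *expectation* of $\sum_{i\sim j}X_iX_j$, and with that normalization it fails for the upper tail. Theorems 2 and 3 determine the best leading multiplier when negative dependence is also allowed. Theorem 4 reaches the normal quantile and the centered variance for samples with a common expectation.

The bounds of Theorems 1 and 2 retain the monotonicity emphasized in [3]. They therefore stay valid under any censoring or under-reporting that lowers the observations, however it depends on them. Monotonicity also drives the proofs.

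## 2. Setup and theorem

Let $X=(X_1,\dots,X_n)$ have non-negative coordinates, and let $\theta=\sum_i\mathbf EX_i$. A statistic $B$ is a level-$(1-\alpha)$ LCB for $\theta$ if $\mathbf P(B>\theta)\le\alpha$. The cases $\theta=0$ and $\theta=\infty$ are trivial for all the bounds below, so we take $0<\theta<\infty$.

Let $\sim$ be a reflexive and symmetric relation on $\{1,\dots,n\}$. Sums over $i\sim j$ run over ordered pairs and include the diagonal. All vectors are non-negative and are compared coordinatewise. Define

$$S(x)=\sum_ix_i,\qquad T_i(x)=\sum_{j:\,j\sim i}x_j,\qquad V(x)^2=\sum_{i\sim j}x_ix_j=\sum_ix_iT_i(x).$$

Let $x^{(i)}$ be $x$ with every coordinate $j\sim i$ set to zero. Our assumption is that, for every $i$ and every bounded, continuous, non-decreasing $h\ge0$,

$$\mathbf E\big[X_i\,h(X^{(i)})\big]\le \mathbf EX_i\cdot\mathbf E\,h(X^{(i)}).\tag{D}$$

**Examples** Condition (D) holds when each $X_i$ is independent of $X^{(i)}$, in which case we call $\sim$ a *dependency graph*. This covers stratified samples, time series and random fields with a finite range of dependence, multiway clustering, U-statistics and subgraph counts.

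With $\sim$ taken to be equality, (D) holds for negatively associated variables [13]. For indicators it says that they are negatively related [14].

The two kinds of dependence can be combined. Let $W$ be a non-negative vector with dependency graph $\sim$. Let $\eta$ be an independent vector of negatively associated inclusion indicators, as in simple random, conditional Poisson or pivotal sampling [13, 15]. Conditioning on $W$ shows that $X_i=\eta_iW_i$ satisfies (D).

**Theorem 1.** *Assume (D), let $z\ge\sqrt2$, and define*

$$B_z=\max_{x\le X}\{S(x)-zV(x)\}.$$

*Then*

$$\mathbf P(B_z>\theta)\le\frac{3}{2z}e^{-z^2/2}.$$

The maximum need not be computed exactly. Any $x\le X$, even one chosen after seeing the data, gives a valid bound. When $\sim$ is equality, the best $x$ caps the sample at some level; a similar relation between variance penalties and reweighting appears in [16].

*Proof:* For a function $h$ as in (D), define

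$$\mathcal Lh(y)=\sum_iy_ih(y^{(i)})-\theta h(y).$$

Since $h(X^{(i)})\le h(X)$, condition (D) gives $\mathbf E\,\mathcal Lh(X)\le0$. Hence, for $A>0$ and a Borel set $E$,

$$\mathcal Lh\ge-1+A\,\mathbf 1_E\ \text{ everywhere}\quad\Longrightarrow\quad\mathbf P(X\in E)\le1/A.\tag{1}$$

Deleting a neighborhood is the standard device of Stein's method [17]. Pointwise inequalities of this kind, with multipliers obtained by integrating over an exponential tilt or a bet, are used by Zhu and Duchi [8] for the deletion of one observation. In our setting the multiplier must also be monotonic.

Put $k=z^2/2-1\ge0$ and $p(q)=e^{\min(q,k)}$, and define

$$q(\lambda,y)=\max_{x\le y}\Big\{\lambda\big(S(x)-\theta\big)-\tfrac12\lambda^2V(x)^2\Big\},\qquad h(y)=\int_0^\infty p\big(q(\lambda,y)\big)\,d\lambda .$$

Because $V(x)^2\ge\sum_i x_i^2$, we have $q\le n/2-\lambda\theta$. Thus $h$ is bounded and continuous, and it is clearly non-decreasing.

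Fix $y$. The function $q=q(\cdot,y)$ is locally Lipschitz, starts at $0$ and tends to $-\infty$. Take a point $\lambda>0$ where it is differentiable, and a maximizer $x$ at that point. The parabola belonging to $x$ touches $q$ from below, so

$$q'=S(x)-\theta-\lambda V(x)^2,\qquad \lambda V(x)^2=2(q/\lambda-q').\tag{2}$$

Let $t_i=\lambda T_i(x)$. If $x_i>0$ then $t_i\le1$, since otherwise lowering $x_i$ would increase the objective. Also, $x^{(i)}\le y^{(i)}$ and $V(x^{(i)})\le V(x)$, which gives $q(\lambda,y^{(i)})\ge q-t_i$.

Let $\ell=\ell(q)=\min\{1,(q-k)_+\}$. For $0\le t\le1$,

$$p(q-t)=p(q)e^{-(t-\ell)_+}\ge p(q)\big(1-(1-\ell)t\big).$$

Using $y\ge x$, then $\sum_i x_it_i=\lambda V(x)^2$, and then (2), we get

$$\begin{aligned}\sum_iy_i\,p\big(q(\lambda,y^{(i)})\big)-\theta p(q)&\ge p(q)\big[S(x)-\theta-(1-\ell)\lambda V(x)^2\big]\\&=p(q)(1-2\ell)\,q'+2e^k\ell q/\lambda .\end{aligned}$$

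The first term on the last line is the derivative of a function of $q$. Its integral over $\lambda$ is therefore $\int_0^{-\infty}e^q\,dq=-1$, and so

$$\mathcal Lh(y)\ge-1+2e^k\int_0^\infty\ell(q)\,q\,\frac{d\lambda}{\lambda}.\tag{3}$$

The function $\ell(q)q$ is non-negative and non-decreasing. In particular, $\mathcal Lh\ge-1$.

Now suppose that some $u\le y$ has $S(u)-zV(u)>\theta$. Then $V(u)>0$, and the substitution $\lambda V(u)=z+r$ gives $q\ge(z^2-r^2)/2$. By (3),

$$\mathcal Lh(y)+1\ge e^k\int_{-\sqrt2}^{\sqrt2}\Big(1-\frac{r^2}2\Big)(z-r)\,dr=\frac{4\sqrt2}{3e}\,ze^{z^2/2}\ge\frac23\,ze^{z^2/2}.$$

The theorem follows from (1). $\square$

## 3. Tuning the multiplier

A smaller multiplier is possible when no neighborhood dominates the standard error. Let $\varphi$ and $\Phi$ be the standard normal density and cdf, and define

$$U(x)=\max_iT_i(x),\qquad \psi(z)=\frac{\varphi(z)}{\varphi(z)+z\Phi(z)}.$$

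The function $\psi$ is strictly decreasing on $(0,\infty)$, and $\psi(z)\sim1-\Phi(z)$ as $z\to\infty$.

**Theorem 2.** *Assume (D), let $z\ge1$, and define*

$$B_z^*=\max\big\{S(x)-zV(x)-2U(x):\ x\le X,\ \ (10z+3)\,U(x)\le V(x)\big\}.$$

*Then $\mathbf P(B_z^*>\theta)\le\psi(z)$.*

*Proof:* The function $R=\Phi/\varphi$ is increasing. Put $K=R(z)$ and $\zeta=z+1/K$, so that $1/\psi(z)=1+zK$ and $10\zeta\le10z+3$. Define

$$F(s,\sigma)=\int_0^\infty e^{\lambda s-\lambda^2\sigma^2/2}\,d\lambda=\frac{R(s/\sigma)}{\sigma},\qquad f(s,\sigma)=\min\Big\{F(s,\sigma),\frac K\sigma\Big\}.$$

Both are non-decreasing in $s$ and non-increasing in $\sigma$. For a vector $x$, write $f(x)=f(S(x)-\theta,V(x))$, with $f(0)=1/\theta$. This function is continuous and is at most $e^{n/2}/\theta$. We apply (1) to

$$h(y)=\max_{x\le y}f(x).$$

Fix $y$ and a maximizer $x$. Write $s=S(x)-\theta$, $\sigma=V(x)$ and $c=f(x)=h(y)$.

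*Step 1: $\mathcal Lh\ge-1$ everywhere.* From $e^{-t}\ge1-t$,

$$\sum_ix_iF\big(s-T_i(x),\sigma\big)-\theta F(s,\sigma)\ge\int_0^\infty(s-\lambda\sigma^2)\,e^{\lambda s-\lambda^2\sigma^2/2}\,d\lambda=-1 .$$

Since $c/F(s,\sigma)\le1$, we also have

$$h(y^{(i)})\ge f\big(s-T_i(x),\sigma\big)\ge\frac{c}{F(s,\sigma)}\,F\big(s-T_i(x),\sigma\big).$$

Together these give

$$\mathcal Lh(y)\ge-1+\sum_i(y_i-x_i)\,h(y^{(i)})\ge-1.\tag{4}$$

*Step 2: comparison with a violating vector.* Suppose that $u\le y$, with $V=V(u)$ and $U=U(u)$, satisfies

$$S(u)-\theta>zV+2U,\qquad 10\zeta U\le V.$$

It remains to show that $\mathcal Lh(y)\ge zK$. For every $i$,

$$c\ge h(y^{(i)})\ge f(u^{(i)})\ge f(zV,V)=K/V.\tag{5}$$

As $c\le K/\sigma$, it follows that $\sigma\le V$. Moreover $s\le z\sigma$, because otherwise shrinking $x$ slightly would increase $f(x)=K/\sigma$.

Let $a=(u-x)_+$ and $a'=(x-u)_+$, with totals $\Delta$ and $\Delta'$. Put $x'=x+a=u+a'$, so that $x'\le y$. Then

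$$\Delta-\Delta'=S(u)-S(x)>2U.$$

If $\Delta\ge\zeta V$, then (4) and (5) give $\mathcal Lh(y)\ge-1+\zeta K=zK$, as required.

*Step 3: the case $\Delta<\zeta V$.* Here $U\Delta\le V^2/10$. Since $x\ge u-a$,

$$\sigma^2\ge V^2-2U\Delta\ge\tfrac45V^2.\tag{6}$$

Let $\rho=U(1+\Delta'/\Delta)$, which lies in $[U,2U]$. By the symmetry of $\sim$, and because $a\le u$,

$$\sum_ia_iT_i(x')=\sum_ia_iT_i(u)+\sum_ia_i'T_i(a)\le\rho\Delta .$$

Consequently,

$$V(x+ta)^2\le\sigma^2+2t\rho\Delta\quad(0\le t\le1),\qquad V(x')^2\le\tfrac32\sigma^2.\tag{7}$$

Put $\tau_i=T_i(x')$ and $\gamma_i=4\rho\tau_i/(3\sigma^2)$. We claim that

$$h(y^{(i)})\ge c/(1+\gamma_i).\tag{8}$$

If $4\tau_i/3>\Delta$, then (6) gives $V^2\le\sigma^2(1+2\gamma_i)$, and (8) follows from (5) and $c\le K/\sigma$.

Otherwise, we use part of $a$ to replace the deleted mass. Take $t=4\tau_i/(3\Delta)\le1$ and $\tilde x=(x+ta)^{(i)}\le y^{(i)}$. Then $S(\tilde x)-\theta\ge s+\tau_i/3$, and (7) gives $V(\tilde x)\le\sigma(1+\gamma_i)$. By (6), $4\rho z\le\frac45V\le\sigma$, so $s\gamma_i\le z\sigma\gamma_i\le\tau_i/3$. Hence

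$$f(\tilde x)\ge f\big((1+\gamma_i)s,\,(1+\gamma_i)\sigma\big)=c/(1+\gamma_i),$$

which proves (8).

Finally, (8), (7) and $1/(1+\gamma_i)\ge1-\gamma_i$ give

$$\mathcal Lh(y)\ge c\Big[S(x')-\theta-\frac{4\rho V(x')^2}{3\sigma^2}\Big]\ge c\,\big[S(u)-\theta+\Delta'-2\rho\big].$$

Since $\Delta>2U$, we have $2\rho\le2U+\Delta'$. Thus $\mathcal Lh(y)\ge czV\ge zK$. $\square$

The function $\psi$ cannot be improved, either for this bound or by using another one.

**Theorem 3.** *Let $\sim$ be equality, fix $z\ge1$, and let $k\to\infty$ with $k/n\to0$. Consider any symmetric LCB that has level $1-\psi(z)$ under (D). On a sample of $k$ ones and $n-k$ zeros, its value is at most*

$$k-(z-o(1))\sqrt k .$$

*On the same sample, $B_z^*\ge k-z\sqrt k-2$ for all large $k$. The supremum of $\mathbf P(B_z^*>\theta)$, over all $n$ and all distributions satisfying (D), is exactly $\psi(z)$.*

*Proof:* Fix $w>0$, put $\theta=k-w\sqrt k$, and let $N_0$ be binomial with parameters $n$ and $\theta/n$. Define

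$$\pi=\frac{\mathbf E\,(\theta-N_0)\mathbf 1\{N_0<k\}}{k-\theta}>0,\qquad \beta=\frac1{\mathbf P(N_0<k)+\pi}.$$

Let $N$ satisfy $\mathbf P(N=j)=\beta\,\mathbf P(N_0=j)$ for $j<k$, and $\mathbf P(N=k)=\beta\pi$. Then $\mathbf EN=\theta$. Let $X$ be the indicator vector of a uniformly chosen set of size $N$.

Consider the conditional distributions of $N-X_i$ given $X_i=1$ and given $X_i=0$. On $\{0,\dots,k-2\}$, both equal $\beta$ times the binomial distribution with parameters $n-1$ and $\theta/n$. The first puts its remaining mass on $k-1$, and the second puts it on $\{k-1,k\}$. So the first is stochastically smaller. The average of a non-decreasing function over the sets of size $j$ is non-decreasing in $j$, and (D) follows.

The standardized $N_0$ is asymptotically normal and uniformly integrable. Therefore $\mathbf P(N_0<k)\to\Phi(w)$ and $\pi\to\varphi(w)/w$, which gives $\mathbf P(N=k)\to\psi(w)$.

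If $w<z$, this limit exceeds $\psi(z)$. For large $k$, a valid symmetric bound then cannot exceed $\theta$ on the samples with $k$ ones. This is the first claim. The second follows by taking $x=X$. For the third, take $w>z$. Then $B_z^*>\theta$ on $\{N=k\}$ for large $k$, and we let $w$ decrease to $z$. $\square$

The same example shows that the probability in Theorem 1 is within a factor of 4 of the best possible for every $z\ge\sqrt2$. The multipliers compare as follows.

| Level | Normal theory | Theorem 2 | Theorem 1 |
|---|---|---|---|
| 95% | 1.64 | 1.74 | 2.28 |
| 97.5% | 1.96 | 2.03 | 2.52 |
| 99% | 2.33 | 2.38 | 2.82 |

## 4. Some asymptotic analysis

In this section each index has at most $d$ neighbors, itself included, so $V(x)^2\le d\sum_i x_i^2$.

Suppose that $\mathbf EX_i^r\le M$ for all $i$ and some $1<r\le2$. Take $x_i=\min(X_i,b)$, for which $\mathbf E(X_i-x_i)\le Mb^{1-r}$ and $\mathbf Ex_i^2\le Mb^{2-r}$. The choice $b=(Mn/d)^{1/r}$ gives

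$$\frac{\theta-\mathbf EB_z}{n}\le(1+z)\,M^{1/r}\Big(\frac dn\Big)^{1-1/r}.$$

The bound attains this rate without knowledge of $r$ or $M$. For $d=1$ the exponent is twice the one obtained in [3] for the offset family.

For a dependency graph and finite variances,

$$\mathbf EV(X)^2=\mathbf{Var}\,S(X)+\sum_{i\sim j}\mathbf EX_i\,\mathbf EX_j .$$

The last term is negligible for many sparse counts. For triangles in the random graph $G(N,p)$ with $p\to0$, the expectation $\mathbf EV^2$ is asymptotic to the variance, which has order $N^3p^3+N^4p^5$. Coloring gives a variance proxy of order $N^4p^3$.

For dense data the last term matters. We now remove it when the observations have a common expectation. Let $\bar X$ be the sample mean, and define

$$\sigma^2(\mu)=\sum_{i\sim j}(X_i-\mu)(X_j-\mu),\qquad\hat\sigma^2=\sigma^2(\bar X),\qquad\sigma_*^2=\min_{0\le\mu\le\bar X}\sigma^2(\mu).$$

The usual dependence-robust bound is $\bar X-z\hat\sigma/n$. For a regular graph, $\sigma_*^2=\hat\sigma^2$. Put

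$$\hat\epsilon=\frac{d^2\,\max_iX_i\,\sum_iX_i^2}{\sigma_*^3},$$

with $\hat\epsilon=\infty$ if $\sigma_*^2\le0$.

**Theorem 4.** *For each $z>0$ there is a constant $C_z$, depending only on $z$, with the following property. Let $\sim$ be a dependency graph, and let the $X_i\ge0$ have a common expectation $m$. Define*

$$B^\circ_z=\bar X-(z+C_z\hat\epsilon)\,\hat\sigma/n\quad\text{if }C_z\hat\epsilon\le1,$$

*and $B^\circ_z=0$ otherwise. Then $\mathbf P(B^\circ_z>m)\le1-\Phi(z)$.*

*Proof:* Let $\alpha=1-\Phi(z)$ and $J=3/\varphi(z+1)>12$. The letter $C$ denotes constants depending only on $z$. A constant $L\ge3$ will be chosen afterwards, and the constants $C$ do not depend on it.

*Step 1: a family of Stein solutions.* Let $\omega(r)=2e^r$ for $r<0$ and $\omega(r)=1+e^{-r}$ for $r\ge0$. Put $\omega_0(r)=\omega(r)-\mathbf 1\{r\ge0\}$. Then $|\omega'|=\omega_0$ away from $0$, $\int\omega_0=3$, and $e^{-|r|}\le\omega_0(r)\le2e^{-|r|}$. For $t>0$, define

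$$\chi(t)=\min\{1,(2-2Jt)_+\},\qquad k_t(w)=\chi(t)\,\omega\Big(\frac{w-z}t-J\Big),\qquad\bar k_t=\int k_t\varphi .$$

For $t\ge1/J$ we have $k_t=0$. For $t\le1/J$,

$$\bar k_t\le\chi(t)\big[1-\Phi(z+Jt)+3t\varphi(0)\big]\le\chi(t)(\alpha-t)\le\alpha-t.\tag{9}$$

The function $g_t(w)=\varphi(w)^{-1}\int_w^\infty(k_t-\bar k_t)\varphi$ solves

$$wg_t(w)-g_t'(w)=k_t(w)-\bar k_t .$$

By (9), $k_t-\bar k_t$ either vanishes or changes sign once, from negative to positive. Hence $g_t\ge0$. We also have

$$|g_t|\le C,\qquad|g_t-g_{t'}|\le C|\log(t/t')|,\qquad|(wg_t)'|\le C,\qquad|g_t''|\le C+|k_t'|\ \text{ a.e.}\tag{10}$$

To see this, recall that the bounded solution of Stein's equation and its derivative are at most twice the supremum norm of the right side [17, Lemma 2.4]. The first two inequalities follow because $k_t$ and $t\,\partial_tk_t$ are bounded by $C$. So does the third for $|w|\le z+2$. For $|w|>z+2$, differentiate

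$$wg_t(w)=\int_0^\infty\big(k_t(w+u/w)-\bar k_t\big)\,e^{-u-u^2/(2w^2)}\,du,$$

noting that $|k_t'|\le(2/t)e^{-1/t}\le1$ in that range. The fourth inequality follows by differentiating Stein's equation.

*Step 2: a variable with mean zero.* Put $\xi_i=X_i-m$ and $a_i=\max(X_i,m)\ge|\xi_i|$. Define

$$D=\sum_i\xi_i,\quad\sigma^2=\sigma^2(m),\quad A_i=T_i(a),\quad b=d\max_ia_i,\quad Q=d\sum_ia_i^2,\quad\epsilon=\frac{bQ}{\sigma^3},$$

with $\epsilon=\infty$ if $\sigma^2\le0$. Let $D_i,\sigma_i,b_i,Q_i,\epsilon_i$ be the same quantities after $X_j$ is replaced by $m$ for all $j\sim i$. They are independent of $X_i$. Directly from the definitions,

$$|D-D_i|\le A_i\le b,\quad\sigma^2\le\sum_ja_jA_j\le Q,\quad|\sigma^2-\sigma_i^2|\le2bA_i,\quad0\le Q-Q_i\le bA_i.\tag{11}$$

In particular, $b\le\epsilon\sigma$ when $\epsilon$ is finite, and $dm\le b_i\le\epsilon_i\sigma_i$ when $\epsilon_i$ is finite.

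Let $\epsilon_0=1/(JL)$. Put $H_i=g_{L\epsilon_i}(D_i/\sigma_i)/\sigma_i$ when $\epsilon_i<\epsilon_0$, and $H_i=0$ otherwise. Then

$$0\le H_i\le\frac{C\epsilon_0}{dm},$$

and $\Lambda=\sum_i\xi_iH_i$ has mean zero. With $W=D/\sigma$, we claim that for $L$ large enough,

$$\Lambda\ge\mathbf 1_E-\alpha,\qquad E=\{2JL\epsilon\le1,\ \ W\ge z+JL\epsilon\}.\tag{12}$$

*Step 3: proof of (12).* Fix an index $j^*$ that maximizes $a_j$. If $i\not\sim j^*$, then $b_i=b$.

Suppose first that $\epsilon>2\epsilon_0$, so that $E$ fails. If some $i\not\sim j^*$ had $\epsilon_i<\epsilon_0$, then $b\le\epsilon_0\sigma_i$, and (11) would give $\sigma^2\ge(1-2\epsilon_0^2)\sigma_i^2$ and $Q\le(1+\epsilon_0^2)Q_i$. This would force $\epsilon\le2\epsilon_0$. So at most $d$ of the $H_i$ are nonzero. Positivity gives $\xi_i\ge-m$, and hence $\Lambda\ge-C\epsilon_0\ge-\alpha$ for large $L$.

Now suppose that $\epsilon\le2\epsilon_0$, and put $t=L\epsilon$. By (11), $|\sigma_i^2/\sigma^2-1|\le1/18$ for all $i$, and

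$$|\log(\epsilon_i/\epsilon)|\le CbA_i/\sigma^2\qquad\text{for }i\not\sim j^*.$$

The formula $H_i=g_{L\epsilon_i}(D_i/\sigma_i)/\sigma_i$ now holds for every $i$, since $g_{t'}=0$ for $t'\ge1/J$. In this formula, replace $L\epsilon_i$ by $t$, and then $\sigma_i$ by $\sigma$. By the first three inequalities of (10), this changes $\Lambda$ by at most

$$C\sum_{i:\,i\sim j^*}\frac{a_i}\sigma+C\sum_i\frac{a_i\,bA_i}{\sigma^3}\le C\epsilon .$$

Next expand $g_t$ about $W$. Since $\sum_i\xi_i(D-D_i)=\sigma^2$, and $|D-D_i|/\sigma\le\epsilon$ by (11),

$$\frac1\sigma\sum_i\xi_i\,g_t(D_i/\sigma)\ge Wg_t(W)-g_t'(W)-\frac\epsilon2\operatorname*{ess\,sup}_{|w-W|\le\epsilon}|g_t''(w)|.$$

Let $r=(W-z)/t-J$. For $|w-W|\le\epsilon$,

$$|k_t'(w)|\le\frac{2e^{1/L}\chi(t)\,\omega_0(r)}{t}\le\frac{6\chi(t)\,\omega_0(r)}{L\epsilon}.$$

As $L\ge3$, the last inequality of (10) yields

$$\Lambda\ge\chi(t)\,\omega(r)-\bar k_t-\chi(t)\,\omega_0(r)-C\epsilon\ge\mathbf 1_E-\bar k_t-C\epsilon .$$

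If $t\le1/J$, then (9) gives $\bar k_t+C\epsilon\le\alpha$ once $L\ge C$. If $t>1/J$, then $\bar k_t=0$, and $C\epsilon\le2C/(JL)\le\alpha$ for large $L$. This proves (12), and therefore $\mathbf P(E)\le\alpha$.

*Step 4: inversion.* Take $C_z=4JL+(z+1)^2$, and suppose that $B^\circ_z>m$. Then $C_z\hat\epsilon\le1$ and $m<\bar X$. It follows that $\max_i a_i=\max_i X_i$ and $\sum_i a_i^2\le2\sum_i X_i^2$. Hence $\epsilon\le2\hat\epsilon$, and $2JL\epsilon\le1$.

From $\sigma_*^2\le\sigma^2(0)\le d\sum_i X_i^2$ we get $d\bar X\le\hat\epsilon\hat\sigma$. Therefore

$$\sigma^2=\hat\sigma^2+\frac Dn\sum_{i\sim j}(X_i+X_j-\bar X-m)\le\hat\sigma^2+2Dd\bar X\le(\hat\sigma+D\hat\epsilon)^2 .$$

Let $r_0=z+C_z\hat\epsilon\le z+1$. Since $D/\hat\sigma>r_0$,

$$W\ge\frac{r_0}{1+r_0\hat\epsilon}\ge r_0-(z+1)^2\hat\epsilon\ge z+JL\epsilon .$$

Thus $\{B_z^\circ>m\}\subset E$. $\square$

Consider a stationary sequence with a finite range of dependence, finite variance, and long-run variance $\tau^2>0$. By the ergodic theorem, $\hat\sigma^2/n$ and $\sigma_*^2/n$ tend to $\tau^2$, and $\max_iX_i=o(\sqrt n)$. So, almost surely,

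$$B_z^\circ=\bar X-(z+o(1))\,\tau/\sqrt n,$$

and the coverage tends to the nominal level. Finite sample validity therefore costs nothing to first order, as Romano and Wolf [18] showed for bounded IID data.

The degree may also grow. For bounded data with $\sigma_*^2$ of order $nd$ and $d=o(n)$, as in non-degenerate two-way clustering, $B_z^\circ$ differs from the usual bound by $O(d/n)$.

## 5. Application to the Lancet study of mortality in Iraq

The survey of Burnham et al. [19] was stratified by governorate. Gat [3] treats its 47 cluster death counts as IID and obtains rigorous 97.5% LCBs of 2.3 and 2.8 deaths per cluster. The normal-theory value is 4.0.

Theorem 1, with $\sim$ taken to be equality, allows each cluster its own distribution. It also allows negative dependence and any undercounting. The counts have sum 302 and sum of squares 5122. Lowering the largest count from 35 to 27 gives

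$$B_{2.52}\ge294-2.52\sqrt{4626}\approx122.6,$$

or 2.6 deaths per cluster. With the linear conversion used in [3], this is about 244,000 violent deaths. A bound of the size found there thus holds without the IID model.

We can go further and let each cluster depend arbitrarily on one other cluster, without knowing which. Then $V(x)^2\le2\sum_i x_i^2$. Capping the counts at 13 gives $225-2.52\sqrt{4202}\approx61.6$, or 1.3 deaths per cluster.

These bounds concern the expected reported counts under the survey design. They do not address over-reporting or bias in the choice of clusters.

## 6. Further research

Theorem 3 rests on negative dependence. For dependency graphs with unequal expectations, we do not know whether $B_z$ itself has level $\Phi(z)$ for all sufficiently large $z$.

The constant in Theorem 4 has not been evaluated, and the proof makes it large, so Theorems 1 and 2 are the ones suited to numerical use. It would be valuable to have a centered bound that has small constants, is monotonic, and is valid under (D).
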